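# Nonparametric Measurement Error Correction in Particle Tracking by Randomized Exposure Times

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean squared displacement (MSD) recorded in a particle tracking experiment mixes the dynamics of the fluid with the errors of the instrument. We show that the two can be separated by exposing each frame at one of two known instants. The instrument is an unknown summable linear filter of unit gain, plus additive noise unrelated to the motion. Neither may react to the choice of instant.

For invertible filters, stationary noise increments and strictly increasing MSDs, a schedule and its complement identify the filter and the MSD increments if and only if the schedule is aperiodic. Now let a coin toss place an instantaneous exposure at the start or the end of each frame. Suppose that the motion is Gaussian, has a summable and mildly regular increment autocovariance, and is not annihilated by the filter. An explicit estimator then recovers MSD$(t)/$MSD$(1)$ from $N$ frames of one trajectory with error $t^{3/2}N^{-1/2}$. This is the minimax rate over the same motions for a perfect instrument. The filter may decay arbitrarily slowly, and the noise increments need only bounded fourth moments. If they are also stationary and ergodic, we obtain asymptotically exact root-$N$ confidence intervals for the subdiffusion exponent. We also determine the minimax rate for the absolute scale of the MSD, which does depend on the decay of the filter.

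## 1 Introduction

Passive microrheology infers the mechanical properties of a soft material from the thermal motion of embedded probes (Mason and Weitz, 1995). For one coordinate $X(t)$ of a probe, the link is the MSD
$$V(t)=E\big[(X(t)-X(0))^2\big].$$
Its shape determines how the viscous and elastic moduli vary with frequency. It is often summarized by a power law $V(t)=2Dt^\alpha$ with $0<\alpha\le1$.

Recorded positions contain errors, which distort the MSD most at the short lags where the data are most informative. Savin and Doyle (2005) modeled these errors as additive noise and motion blur. Ling et al. (2019) found distortions in water that this model cannot explain at the true exposure time. They proposed to treat the recording as an autoregressive moving-average (ARMA) filter of the true positions, and to fit that filter jointly with a parametric model of the motion.

This leaves a basic question open: when the recorded MSD bends, is the cause the fluid or the instrument? In Section 4.2 of Ling et al., the noise filters absorb real viscoelastic transients. In their Section 5.2, a change of slope in mucus is tentatively attributed to noise, with no ground truth available. With equally spaced exposures the question cannot be answered. Even under an exact power law, an unknown nonparametric filter rules out root-$N$ estimation of $\alpha$ (Section 2.2).

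We show that one known bit per frame removes both obstacles. The camera keeps its frame rate, and the bit decides whether the exposure is early or late. Under the assumptions stated with each theorem, we prove the following.

1. A schedule and its complement separate the filter from the motion exactly when the schedule is aperiodic (Theorem 1).
2. With coin tosses, the shape of the MSD can be estimated at every lag up to $N/2$ at the minimax rate of error-free data. No parametric model of the fluid, the filter or the noise is used (Theorem 2).
3. The estimator is asymptotically normal. This gives valid confidence intervals for $\alpha$, including at $\alpha=1$, with no filter order to select (Theorem 3 and Corollary 1).
4. The tail of the filter affects only the rate for the absolute scale. We find that minimax rate for every tail bound (Theorem 4).

Section 2 reviews existing corrections. Section 3 presents the design, the estimator and the main results. Section 4 applies them to viscoelastic fluids, finite exposures and drift, and Section 5 discusses limitations. Proofs are in the appendices.

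## 2 Existing Error Corrections

### 2.1 Linear Instrument Model

Time is measured in frames. The process $X$ has mean zero and second-order stationary increments, and $V$ is extended to an even function. Frame $n$ is exposed at time $t_n$, and the recorded position is
$$Y_n=\sum_{j\in\mathbb Z}h_jX(t_{n-j})+\varepsilon_n,\qquad \sum_j|h_j|<\infty,\qquad\sum_jh_j=1.\tag{2.1}$$
Write $\nabla x_n=x_n-x_{n-1}$, let $*$ denote convolution, and put $H(\omega)=\sum_jh_je^{-ij\omega}$. We interpret (2.1) through the increments $W=\nabla Y$, for which the series converges in $L^2$, and we write $\eta=\nabla\varepsilon$. The filter is *invertible* if $H$ has no zeros.

For an ARMA filter, $\sum_jh_j=1$ is the restriction in Theorem 1 of Ling et al. (2019). Thus (2.1) contains their filters of every order, with or without static noise.

### 2.2 Equally Spaced Exposures

When $t_n=n$, the model is not identifiable. Consider a fluid with one relaxation mode, $V(t)=t+1-\rho^t$ with $0<\rho<1$. Its increments have spectrum
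$$1+\frac{(1-\rho^2)(1-\cos\omega)}{|1-\rho e^{i\omega}|^2}.$$
By spectral factorization, this is $|H(\omega)|^2$ for an invertible ARMA$(1,1)$ filter of unit gain. A Gaussian probe in this fluid, seen perfectly, has the same law as a Brownian probe seen through that filter.

Existing corrections therefore restrict the motion or the errors. Berglund (2010) and Vestergaard et al. (2014) treat Brownian motion with white noise and blur. Gloter and Hoffmann (2007) and Szymanski and Takabatake (2023) treat fractional Brownian motion (fBM) with structured additive noise. Lin et al. (2026) take another route and work with image intensities instead of tracks.

For fBM behind an unknown filter, estimating $\alpha$ is a semiparametric long-memory problem. If the spectrum is a power law up to a factor $1+O(|\omega|^\beta)$, no estimator improves on $N^{-\beta/(2\beta+1)}$ (Giraitis et al., 1997). Weaker conditions can make the best rate logarithmic (Soulier, 2009). Even an analytic factor gives $(\log N/N)^{1/2}$ (Iouditsky et al., 2001).

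### 2.3 Related Designs

Random sampling is a classical remedy for aliasing (Shapiro and Silverman, 1960). Unequal time steps appear in likelihoods for Brownian tracks (Relich et al., 2016) and in the removal of white noise from velocity statistics (Machicoane et al., 2016). Stroboscopic exposure is used in single-molecule tracking (Elf et al., 2007). Flashes on either side of a frame boundary are standard in velocimetry (Raffel et al., 2018).

The closest idea comes from communications, where breaking stationarity makes a channel identifiable from second moments (Tong et al., 1994; Serpedin and Giannakis, 1998). Those methods treat finite filters and inputs of known correlation structure. Unknown inputs can be handled when several finite channels are observed (Xu et al., 1995). Here there is one channel, of infinite length, and the correlation of the input is the quantity to be estimated.

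## 3 Proposed Method

Fix a delay $0<\delta\le1$. A *schedule* is a known sequence $s\in\{-1,1\}^{\mathbb Z}$, with exposure times
$$t_n=n+\delta(1+s_n)/2.$$
Its *complement* is $-s$. We assume throughout that $h$ and the joint law of $(X,\eta)$ do not depend on the schedule.

Define
$$v_n=X(n+\delta)-X(n),\qquad u_n=\tfrac12\nabla\{X(n)+X(n+\delta)\},\qquad d=\tfrac12\nabla h.$$
Since $X(t_n)=\frac12\{X(n)+X(n+\delta)\}+\frac12s_nv_n$, the model becomes
$$W=h*u+d*(sv)+\eta.\tag{3.1}$$
Let $\gamma_k=\operatorname{cov}(v_0,v_k)$ and $b_k=\operatorname{cov}(v_0,u_k)$. Both sequences are bounded, and polarization gives
$$\gamma_k=\tfrac12\{V(k+\delta)+V(k-\delta)-2V(k)\},\qquad b=\nabla a,\qquad a_k=\tfrac14\{V(k+\delta)-V(k-\delta)\}.\tag{3.2}$$
Put $c=h*b$ and
$$M(i,j)=d_ic_j+c_id_j.\tag{3.3}$$
If $\eta$ is weakly stationary and uncorrelated with $X$, then (3.1) gives
$$\operatorname{cov}_s(W_i,W_j)=T_{i-j}+\sum_ns_nM(i-n,j-n)+\sum_{n\ne m}s_ns_m\gamma_{n-m}d_{i-n}d_{j-m},\tag{3.4}$$
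where $T$ does not depend on $s$.

The noise enters (3.4) only through $T$, which we discard. The term linear in $s$ is governed by a matrix of rank at most two, one of whose factors is the differenced filter.

### 3.1 Identifiability

Call $(h,X,\eta)$ *admissible* if $h$ is invertible, $\eta$ is weakly stationary and uncorrelated with $X$, and the sequence $a$ is not identically zero. The last condition holds whenever $V$ is strictly increasing on $[0,\infty)$. Gaussianity is not required.

**Theorem 1.** *Fix $0<\delta\le1$ and a schedule $s$.*

*(a) Suppose that $s$ is not periodic. Among admissible triples, the covariances of $W$ under $s$ and $-s$ determine $h$ and the differences*
$$V(k+\delta)-V(k),\qquad V(k)-V(k-\delta),\qquad k\ge1.$$
*If the negative of every finite word of $s$ also occurs in $s$, the covariance under $s$ alone suffices.*

*(b) Suppose that $s$ is periodic. There are two admissible Gaussian triples with $\eta=0$ that give identical recordings under both $s$ and $-s$, although their filters and their values of $V(1)-V(1-\delta)$ differ.*

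The proof is in Appendix A. Fair coin tosses almost surely satisfy both conditions in (a).

For $\delta=1$, the theorem identifies $V$ at all integer lags, because $V(0)=0$. For a power law, any delay identifies $(\alpha,D)$. Indeed, the ratio of the two differences at $k=1$ is $\int_1^{1+\delta}t^{\alpha-1}dt\big/\int_{1-\delta}^1t^{\alpha-1}dt$, which is strictly increasing in $\alpha$.

### 3.2 An Estimator for Coin-Toss Schedules

From now on $\delta=1$, and the $s_n$ are independent fair signs, independent of $(X,\eta)$. We observe $(s_n,W_n)$ for $1\le n\le N$. Now $v$ is the sequence of true increments, and
$$V(t)=\sum_{|k|<t}(t-|k|)\gamma_k,\qquad \nabla c=f*\gamma,\qquad f_i=d_i+d_{i-1}.\tag{3.5}$$
The second identity holds because $b_k=(\gamma_k+\gamma_{k-1})/2$. If $\eta$ is independent of $X$, stationary or not, then $E[s_nW_{n+i}W_{n+j}]=M(i,j)$, and for $k\ge1$,
$$E[s_ns_{n+k}W_{n+i}W_{n+k+j}]=Q_k(i,j):=\gamma_k(d_id_j+d_{i-k}d_{j+k}).\tag{3.6}$$

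Set $L_0=\lceil\log N\rceil$, $L=\lceil N^{1/3}\rceil$ and $I=\{-L_0,\dots,L_0\}$. Let $\hat M(i,j)$, for $|i|\le2L$ and $j\in I$, be the sample version of $M(i,j)$, averaged over $2L<n\le N-2L$. Let $\hat Q_k(i,j)$, for $i,j\in I$ and $1\le k\le N/2$, be the sample version of (3.6), averaged over those $n$ for which both $n$ and $n+k$ lie in that range.

Write $\hat M_I$ for the $I\times I$ block of $\hat M$. Let $J$ be the $I\times I$ matrix with $J_{i+1,i}=1$, $J_{i,i+1}=-1$ and zeros elsewhere. The estimator has three steps.

1. **Filter.** Let $\hat\kappa$ be the eigenvalue of $\hat M_IJ$ with largest real part, and $\hat p$ a real unit eigenvector. Set
$$\hat d=\hat MJ\hat p/\hat\kappa,\qquad \hat c=\hat M_I\hat p-\tfrac12(\hat p'\hat M_I\hat p)\,\hat p.$$

2. **Nonzero lags.** Set $\hat\gamma_k=\hat\gamma_{-k}=\hat p'\hat Q_k\hat p/\hat D_k$. Here $\hat D_k=1$ for $k>L$, and for $1\le k\le L$,
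$$\hat D_k=1+\Big(\sum_{i\in I}\hat p_i\hat d_{i-k}\Big)\Big(\sum_{j\in I}\hat p_j\hat d_{j+k}\Big).$$

3. **Lag zero.** Let $\hat f_i=\hat d_i+\hat d_{i-1}$, $\hat w_k=\sum_{|i|<L_0}\hat f_i\hat f_{i-k}$ and $\chi_k=\min\{1,(2-2|k|/L)_+\}$. Set
$$\hat\gamma_0=\frac1{\hat w_0}\Big\{\sum_{|i|<L_0}\hat f_i\nabla\hat c_i-\sum_{0<|k|\le L}\chi_k\hat w_k\hat\gamma_k\Big\}.$$

These steps estimate $\gamma$ up to a common positive factor. We estimate the shape $\theta_t=V(t)/V(1)$ at integer lags by
$$\hat\theta_t=\sum_{|k|<t}(t-|k|)\,\hat\gamma_k/\hat\gamma_0.$$
If any step is undefined, the estimate is set to one.

### 3.3 Accuracy for the Shape of the MSD

Let $r(1)\ge r(2)\ge\cdots$ be any nonnegative sequence tending to zero, and let $K$ exceed a sufficiently large absolute constant. Write $S(\omega)=\sum_k\gamma_ke^{-ik\omega}$. The class $\mathcal P(K,r)$ consists of the models (2.1) that satisfy the following.

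- **(A1)** $\|h\|_1\le K$, and $\sum_{|j|\ge q}|h_j|\le r(q)$ for all $q\ge1$.
- **(A2)** $X$ is Gaussian, $\|\gamma\|_1\le K$, and $|\gamma_{k+1}-\gamma_k|\le K/k^2$ for all $k\ge1$.
- **(A3)** $\eta$ is independent of $X$, and $\sup_nE\eta_n^4\le K$.
- **(A4)** $\kappa:=\frac1{2\pi}\int_{-\pi}^{\pi}|H(\omega)|^2S(\omega)\sin^2\omega\,d\omega\ge1/K$.

Condition (A4) says that the filter does not annihilate the motion. The filter need not be causal or invertible. The noise need not be centered, stationary or weakly dependent.

**Theorem 2.** *(a) There is a constant $C$, depending only on $K$, such that for all $x>0$,*
$$\limsup_{N\to\infty}\ \sup_{2\le t\le N/2}\ \sup_{\mathcal P(K,r)}P\Big(|\hat\theta_t-\theta_t|>x\,\frac{t^{3/2}}{\sqrt N}\Big)\le\frac C{x^2}.$$

*(b) For every schedule, every $2\le t\le N/2$ and every estimator $\tilde\theta_t$, some member of $\mathcal P(K,r)$ with the identity filter and no noise satisfies*
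$$P\Big(|\tilde\theta_t-\theta_t|\ge\frac{t^{3/2}}{12\sqrt N}\Big)\ge\frac1{12}.$$

Thus the unknown instrument changes the minimax error by at most a constant factor. Neither that factor nor the estimator depends on $r$, although the sample size at which the bound takes effect does.

**Theorem 3.** *Fix $t\ge2$ and a member of $\mathcal P(K,r)$ for which $\eta$ is strictly stationary and ergodic. Then*
$$\sqrt N(\hat\theta_t-\theta_t)\Rightarrow\mathcal N(0,\sigma_t^2),\qquad0<\sigma_t^2<\infty.$$
*If the record is cut into a fixed number $B\ge2$ of equal consecutive blocks, the normalized errors of the $B$ block estimates converge jointly to independent copies of this limit. Hence the Student interval formed from the block estimates has asymptotically exact coverage.*

Such block intervals are discussed by Ibragimov and Müller (2010). Theorems 2 and 3 are proved in Appendix C.

### 3.4 The Absolute Scale

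Only the condition $\sum_jh_j=1$ ties the units of $X$ to those of $Y$. The scale therefore involves the whole tail of the filter. Define
$$\rho_N=\min_{q\ge1}\Big\{r(q)+\frac{q^2}{\sqrt N}\Big\}.$$
For a minimizing $q$, put $\psi_j=\operatorname{sign}(j)\min\{|j|,(2q-|j|)_+\}$ and
$$\hat V(1)=\Big(2\sum_j\psi_j\hat d_j\Big)^2\hat\gamma_0.$$

**Theorem 4.** *There are constants $C,c_0>0$, depending only on $K$, such that for all $x>0$,*
$$\limsup_{N\to\infty}\ \sup_{\mathcal P(K,r)}P\big(|\hat V(1)-V(1)|>x\rho_N\big)\le C/x^2.$$
*Conversely, for all large $N$, every schedule chosen independently of $(X,\eta)$ and every estimator $\tilde V$ satisfy*
$$\sup_{\mathcal P(K,r)}P\big(|\tilde V-V(1)|\ge c_0\rho_N\big)\ge1/12.$$

The proof is in Appendix D. Typical cases are as follows.

| Tail bound $r(q)$ | Rate for $\theta_t$, fixed $t$ | Rate for $V(1)$ |
|---|---|---|
| zero for large $q$ | $N^{-1/2}$ | $N^{-1/2}$ |
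| geometric, as for ARMA filters | $N^{-1/2}$ | $N^{-1/2}\log^2N$ |
| $q^{-\beta}$ | $N^{-1/2}$ | $N^{-\beta/(2\beta+4)}$ |

## 4 Application to Viscoelastic Fluids

### 4.1 General Relaxation Spectra

Call a nonzero, finite MSD *viscoelastic* if
$$V(t)=\lambda_0t+\int_{(0,\infty)}(1-e^{-xt})\,\Lambda(dx),\qquad t\ge0,\tag{4.1}$$
for some $\lambda_0\ge0$ and some positive measure $\Lambda$. This covers Brownian motion, harmonic confinement and fBM with $\alpha<1$. It also covers the generalized Langevin models of Ling et al. (2019), with any number of modes.

**Proposition 1.** *A Gaussian motion with viscoelastic MSD, any summable filter of unit gain, and any independent noise with $\sup_nE\eta_n^4<\infty$ belong together to some class $\mathcal P(K,r)$.*

For fBM we have $\theta_2=2^\alpha$, so Theorem 3 and the delta method give the following.

**Corollary 1.** *Let $X$ be fBM with $0<\alpha\le1$, and let $h$ be any summable filter of unit gain. Let $\eta$ be stationary, ergodic and independent of $X$, with finite fourth moment. Then $\hat\alpha=\log_2\hat\theta_2$ is asymptotically normal at rate $\sqrt N$, and the block Student interval for $\alpha$ has asymptotically exact coverage.*

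### 4.2 Finite Exposures and Drift

Real flashes have positive duration, and real samples may flow. For finite flashes, replace the early and late positions in frame $n$ by
$$\int X(n+x)\,\mu_-(dx)\qquad\text{and}\qquad\int X(n+1-x)\,\mu_+(dx),$$
where $\mu_\pm$ are unknown probability measures on $[0,\tau]$, with $\tau\le1/2$. This allows both motion blur and dead time between frames.

**Proposition 2.** *Fix $t\ge2$. The following bounds hold uniformly over the indicated members of $\mathcal P(K,r)$.*

*(a) Suppose that $V$ is viscoelastic and that $V(\tau)$ is below a constant depending only on $K$. With the flashes above, $\hat\theta_t-\theta_t=O_P(N^{-1/2}+V(\tau))$.*

*(b) Suppose that exposures are instantaneous and that a linear drift of unknown velocity $\mu$, with $|\mu|\le K$, is added to $X$. Let $\hat m_i$ and $\bar W_i$ be the averages of $s_nW_{n+i}$ and $W_{n+i}$. Subtract $\hat m_i\bar W_j+\hat m_j\bar W_i$ from $\hat M(i,j)$, and subtract $\hat m_i\hat m_j+\hat m_{i-k}\hat m_{j+k}$ from $\hat Q_k(i,j)$ for $k\le L$. Then $\hat\theta_t-\theta_t=O_P(N^{-1/2})$.*

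Both propositions are proved in Appendix E.

## 5 Discussion

Within the linear instrument model, the confusion between viscoelasticity and measurement error comes from the periodicity of the exposures. A coin toss per frame removes it, using the trajectory under study and no control experiment.

The essential assumption is that the errors act on frame numbers and ignore the exposure instant. Stage vibration in real time counts as part of $X$. Errors that depend nonlinearly on position, such as pixel locking, lie outside the model. For errors produced by tracking software, the design needs no hardware: one can feed the tracker image $n$ or image $n+1$ of an existing video as frame $n$. Errors already present in the images then count as part of $X$.

The optimality statements concern worst cases. The lower bound of Theorem 2 is attained near Brownian motion, and a perfect instrument may do better at long lags for a particular subdiffusive fluid. The lower bound of Theorem 4 uses a confined particle and slowly wandering noise, so smaller classes may allow faster estimation of $D$.

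We have not tested the method on simulated or experimental data, and we do not claim that its asymptotic variance is optimal. Two further questions remain: the optimal rates for a fixed delay $\delta<1$, and whether the complement in Theorem 1 can always be dispensed with when identifying the filter.

## Appendix A: Proof of Theorem 1

The following lemma is a form of Szegő's theorem on finitely valued sequences (see Helson, 1983). We include the classical argument.

**Lemma 1.** *If $s\in\{-1,1\}^{\mathbb Z}$ and $y*s=0$ for some nonzero $y\in\ell^1$, then $s$ is periodic.*

*Proof.* The sequences that annihilate $s$ form a proper closed ideal $\mathcal I$ of the complex algebra $\ell^1(\mathbb Z)$. Since $\mathcal I\ne0$, the common zeros of their transforms lie in a proper closed arc of the unit circle. By Runge's theorem, some polynomial $R$ satisfies $|1-zR(z)|<1$ on that arc.

The element $1-zR(z)$ therefore has spectral radius less than one in $\ell^1/\mathcal I$. Some power of it, say $1+\sum_{j=1}^mg_jz^j$, has quotient norm less than one. Hence
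$$\Big|s_n+\sum_{j=1}^mg_js_{n-j}\Big|<1\qquad\text{for all }n.$$
This inequality determines $s_n$ from its $m$ predecessors. The words of length $m$ in $s$ thus form a two-sided orbit of a map on a finite set, and every such orbit is periodic. ∎

*Proof of part (a).* Suppose that two admissible triples give the same covariances under $s$ and $-s$. Mark the quantities of the second triple with a star.

Subtracting the two instances of (3.4) isolates the term linear in $s$. For each $m$, the sequence $j\mapsto(M-M^\star)(j,j+m)$ therefore annihilates $s$. It is summable, because $d,d^\star\in\ell^1$ and $c,c^\star$ are bounded. Lemma 1 gives $M=M^\star$. Thus, for all finitely supported $x$,
$$\langle x,d\rangle\langle x,c\rangle=\langle x,d^\star\rangle\langle x,c^\star\rangle.\tag{A.1}$$

All four linear forms are nonzero. For $d$ this follows from $h\in\ell^1\setminus\{0\}$. For $c$, note that $a$ is odd and nonzero, so $b\ne0$, and that $h$ has an inverse in $\ell^1$ by Wiener's lemma. By (A.1), the kernel of $d^\star$ lies in the union of the kernels of $d$ and $c$, and hence in one of them. So $d^\star$ is a multiple of $d$ or of $c$.

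We exclude the second case. Write $\check x_j=x_{-j}$. The sequence $c*\check d$ is the convolution of the even sequence $h*\check h$ with the bounded odd sequence $\frac12(2a_m-a_{m-1}-a_{m+1})$. It is therefore odd. If $d^\star$ were a multiple of $c$, then $d^\star*\check d$ would be odd, and its transform
$$\sin^2(\omega/2)\,H^\star(\omega)\overline{H(\omega)}$$
would be purely imaginary. This is impossible near $\omega=0$, where $H^\star\overline H\to1$.

Thus $h^\star$ is a multiple of $h$, and unit gain gives $h^\star=h$. It follows in turn that $c^\star=c$, $b^\star=b$ and, since $a_0=a_0^\star=0$, that $a^\star=a$.

It remains to identify $\gamma_k$ for $k\ne0$. Put $F(n,m)=s_ns_m(\gamma-\gamma^\star)_{n-m}$ for $n\ne m$, and $F(n,n)=0$. Apply the inverse of $h$ to both indices of the difference of the covariances (3.4). This shows that the mixed difference $\nabla_n\nabla_mF$ depends only on $n-m$.

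Hence $G(n,m)=F(n+1,m+1)-F(n,m)$ has zero mixed differences. As it vanishes on the diagonal, it has the form $g_n-g_m$. It is also symmetric, so it vanishes. Therefore $s_ns_{n+k}(\gamma_k-\gamma^\star_k)$ is constant in $n$. If $\gamma_k\ne\gamma_k^\star$ for some $k\ge1$, then $s$ has period $2k$, a contradiction. The stated differences of $V$ now follow from (3.2).

Finally, the condition on words makes $-s$ a pointwise limit of shifts of $s$. Formula (3.4) commutes with shifts and is continuous under such limits by dominated convergence. The covariance under $s$ then determines the covariance under $-s$. ∎

*Proof of part (b).* If $s$ has period $P$, then $t_{n-P}=t_n-P$ under both $s$ and $-s$. Let $X$ be standard Brownian motion, and let $h_0=2$ and $h_P=-1$ be the only nonzero coefficients. The same recording is produced by the identity filter and the motion $X^\star(t)=2X(t)-X(t-P)$. Its MSD is $5t-4(t-P)_+$. Both triples are admissible, and $V(1)-V(1-\delta)$ equals $\delta$ for one and $5\delta$ for the other. ∎

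## Appendix B: Calculations for the Estimator

Below, $C$ denotes constants that depend only on $K$. All bounds are uniform over $\mathcal P(K,r)$, for $N$ above a threshold that may depend on $K$ and $r$. The norm $\|\cdot\|_2$ is Euclidean on vectors and Frobenius on matrices.

### B.1 Sample Moments

**Lemma 2.** *For all indices $i,j$ and all deterministic weights $(\nu_k)_{1\le k\le N/2}$,*
$$\operatorname{var}\hat M(i,j)\le\frac CN,\qquad\operatorname{var}\Big(\sum_k\nu_k\hat Q_k(i,j)\Big)\le\frac{C\|\nu\|_2^2}N.$$

*Proof.* Write $s^A=\prod_{n\in A}s_n$ for finite $A$. We use two facts.

(F1) Given $(X,\eta)$, the variables $s^A$ are orthonormal.

(F2) Let $K_v\le K$ be the operator norm of the covariance of $v$. If the sequence $y$ is either independent of $v$, or centered and jointly Gaussian with $v$, then
$$\operatorname{var}\Big(\sum_nv_ny_n\Big)\le2K_v\sum_nEy_n^2.$$
The first case follows by conditioning on $y$. In the second, Isserlis' formula and the Cauchy–Schwarz inequality bound the variance by $2\operatorname{tr}\{\operatorname{cov}(v)\operatorname{cov}(y)\}$.

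By (3.1), $s_nW_{n+i}W_{n+j}$ is a linear combination of *monomials*
$$s^{A+n}\xi_{n+i'}\xi'_{n+j'},\qquad\xi,\xi'\in\{u,v,\eta\},\tag{B.1}$$
whose coefficients have absolute sum at most $C$. If $A\ne\emptyset$, its translates are distinct. Then (F1) and the fourth moment bounds show that the average of (B.1) has second moment at most $C/N$. If $A=\emptyset$, one of the factors must be $v$, since only $v$ carries a sign in (3.1). Then (F2) bounds the variance by $C/N$. Minkowski's inequality proves the first claim.

For the second claim, write the statistic as
$$\sum_{n,m}\Omega_{nm}(s_nW_{n+i})(s_mW_{m+j}).$$
Here $\Omega$ has zero diagonal and $\|\Omega\|_2^2\le3\|\nu\|_2^2/N$, because each average has at least $N/3$ terms. Each bracket is a combination, with coefficients of absolute sum at most $C$, of sequences of the forms
$$v_n,\qquad s_nu_{n+l},\qquad s_n\eta_{n+l},\qquad s_ns_{n+l}v_{n+l}\quad(l\ne0\text{ in the last}).$$
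Take one such sequence from each bracket, with sign factors $s^{A+n}$ and $s^{A'+m}$. It suffices to bound the resulting variance by $C\|\Omega\|_2^2$.

*Both sets are empty.* Apply (F2) with $y_n=\sum_m\Omega_{nm}v_m$.

*Exactly one set is empty,* say $A$. By (F1), the terms are orthogonal in $m$. The Gaussian variable $\sum_n\Omega_{nm}v_n$ has squared $L^4$ norm at most $C\sum_n\Omega_{nm}^2$. The Cauchy–Schwarz inequality gives the bound.

*Neither set is empty.* A given nonempty set equals $(A+n)\triangle(A'+m)$ for a bounded number of pairs $(n,m)$. Indeed, it has at most four points, one translate meets it, and the other translate meets either it or the first translate. These pairs are covered by (F1). An empty symmetric difference with $n\ne m$ requires both sequences to be of the fourth form, with $m=n+l$. Those terms sum to $\sum_n\Omega_{n,n+l}v_nv_{n+l}$, which is covered by (F2). ∎

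### B.2 Linearization

Let $\lambda=(\sum_{i\in I}d_i^2)^{1/2}$ and $p=(d_i/\lambda)_{i\in I}$. Let $D_k$, for every $k\ge1$, be given by the displayed formula in step 2 with $(p,d/\lambda)$ in place of $(\hat p,\hat d)$.

Collect the entries of $\hat M,\hat Q_1,\dots,\hat Q_L$ in a vector $\hat{\mathbf x}$. Let $\mathbf x$ hold the corresponding values (3.3) and (3.6). A *bounded form* is a linear function of $\hat{\mathbf x}-\mathbf x$ with deterministic coefficients of $\ell^1$ norm at most $C$. By Lemma 2, it has $L^2$ norm at most $CN^{-1/2}$.

**Lemma 3.** *We have $C^{-1}\le\lambda\le C$, $\gamma_0\ge C^{-1}$, $D_k\ge\frac12$ and $\sum_k|D_k-1|\le C$. For a suitable sign of $\hat p$, we have $\|\hat p-p\|_2=O_P(L_0N^{-1/2})$ and*
$$\hat d_i=d_i/\lambda+\dot d_i+R_i\quad(|i|\le2L),\qquad\hat\gamma_k=\lambda^2\gamma_k+\dot\gamma_k+R'_k\quad(0\le k\le L).$$
*Here all $\dot d_i$ and $\dot\gamma_k$ are bounded forms, and $\|R\|_2+\|R'\|_2=o_P(N^{-1/2})$. For $1\le k\le L$,*
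$$\dot\gamma_k=p'(\hat Q_k-Q_k)p/D_k+\gamma_k\zeta_k,\tag{B.2}$$
*where $\zeta_k$ is a bounded form. For a fixed model and fixed $k$, the coefficients of $\dot\gamma_k$ converge in $\ell^1$ as $N\to\infty$.*

The sign of $\hat p$ does not affect $\hat\gamma$ or $\hat V(1)$.

*Proof.* **Step 1: nondegeneracy.** With $z=e^{-i\omega}$, the transforms of $d$, $c$ and $f$ are $\frac12(1-z)H$, $\frac12(1+z)HS$ and $\frac12(1-z^2)H$. Parseval's identity gives
$$\kappa=\sum_i(c_{i+1}d_i-c_id_{i+1})=\operatorname{var}\{(f*v)_0\}.\tag{B.3}$$
Hence $\kappa\le K^2\gamma_0$ and $\kappa\le K\|f\|_2^2\le4K\|d\|_2^2$. By (A4), the quantities $\gamma_0$, $\|f\|_2$ and $\|d\|_2$ are bounded below. By the tail bound in (A1), so are $\lambda$, $\sum_{|i|<L_0}f_i^2$ and $\kappa_I=c'Jd$. Here and below, sequences are restricted to $I$ when a matrix product requires it.

Now replace $(h,X)$ by $(h/\lambda,\lambda X)$. This leaves the data and $\kappa_I$ unchanged, and makes $p$ the restriction of $d$ to $I$. Unit gain is not used in the rest of this proof.

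The two factors in $D_k-1$ are bounded, and both lie within $Cr(L_0)$ of $\sum_id_id_{i+k}$. Thus $D_k\ge\frac12$. Also $\sum_k|D_k-1|\le\|d\|_1^4\le C$.

**Step 2: exact moments.** Since $J$ is antisymmetric,
$$MJp=\kappa_Id,\qquad M_IJ=\kappa_I(\Pi_+-\Pi_-),\qquad\Pi_+=\frac{pc'J}{\kappa_I},\qquad\Pi_-=-\frac{cp'J}{\kappa_I}.$$
The matrices $\Pi_\pm$ are rank-one projections of norm at most $C$, and $\Pi_+\Pi_-=\Pi_-\Pi_+=0$. Thus $\kappa_I$ is the only positive eigenvalue of $M_IJ$, and it is simple, with eigenvector $p$.

When applied to $\mathbf x$, steps 1 and 2 of the estimator therefore return $d$, $c$ and $\gamma_1,\dots,\gamma_L$ exactly. Let $w_k=\sum_{|i|<L_0}f_if_{i-k}$. By (3.5), step 3 returns
$$\bar\gamma_0=\gamma_0+\frac1{w_0}\sum_k(1-\chi_k)w_k\gamma_k.\tag{B.4}$$
The sequence $f$ is the first difference of $\frac12(h_i+h_{i-1})$. So $w$ is the first difference of a sequence of $\ell^1$ norm at most $C$. Condition (A2) implies $|\gamma_k|\le C/|k|$, so the first differences of $(1-\chi_k)\gamma_k$ are at most $CL^{-2}$. Summation by parts gives $|\bar\gamma_0-\gamma_0|\le CL^{-2}=o(N^{-1/2})$.

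**Step 3: the remainder.** The resolvent of $M_IJ$ is
$$\frac{\Pi_+}{z-\kappa_I}+\frac{\Pi_-}{z+\kappa_I}+\frac{\mathrm{Id}-\Pi_+-\Pi_-}z.$$
It has norm at most $C$ outside the discs of radius $\kappa_I/3$ about $0$ and $\pm\kappa_I$.

Consider a Euclidean ball about $\mathbf x$ of sufficiently small constant radius. On this ball, the Neumann series shows that the perturbed spectrum stays in the three discs. The Riesz projection $\hat\Pi_+$ of the rightmost disc is real and has rank one, and its first two derivatives are bounded by $C$. The same bounds hold for $\hat p=\hat\Pi_+p/\|\hat\Pi_+p\|_2$ and $\hat\kappa=\hat p'\hat M_IJ\hat p$. In particular,
$$\|\hat p-p\|_2\le C\|\hat M_I-M_I\|_2=O_P(L_0N^{-1/2}).$$

The other operations are multilinear maps and divisions by quantities bounded away from zero on the ball. Use the supremum norm for $(\hat D_k)$ and Euclidean norms elsewhere. All the multilinear maps then have norm at most $C$, except for the one producing $\hat w$, whose norm is at most $CL_0^{1/2}$. The second derivative of $\hat{\mathbf x}\mapsto(\hat d,\hat\gamma_0,\dots,\hat\gamma_L)$ is therefore bounded by $CL_0^{1/2}$.

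Lemma 2 gives $E\|\hat{\mathbf x}-\mathbf x\|_2^2\le CL_0^2L/N$. Hence $\hat{\mathbf x}$ lies in the ball with probability tending to one, and the Taylor remainder is $O_P(L_0^{5/2}L/N)=o_P(N^{-1/2})$.

**Step 4: the differential.** Put $\Xi=\hat M-M$, and denote differentials by dots. Differentiating the eigenvector equation and $\|p\|_2=1$ gives
$$\dot d=\frac{\Xi Jp}{\kappa_I}+yc-\Big(\frac{p'\Xi_IJp}{\kappa_I}+y\,p'c\Big)d,\qquad y=\frac{p'J\Xi_IJp}{2\kappa_I^2},$$
and $\dot p$ is the restriction of $\dot d$ to $I$. The remaining differentials are
$$\dot c=\Xi_Ip+M_I\dot p-\big(\tfrac12p'\Xi_Ip+p'M_I\dot p\big)p-\tfrac12(p'M_Ip)\dot p,$$
$$D_k\dot\gamma_k=p'(\hat Q_k-Q_k)p+\dot p'Q_kp+p'Q_k\dot p-\gamma_k\dot D_k\qquad(1\le k\le L),$$
$$w_0\dot\gamma_0=\sum_{|i|<L_0}(\dot f_i\nabla c_i+f_i\nabla\dot c_i)-\sum_{0<|k|\le L}\chi_k(\dot w_k\gamma_k+w_k\dot\gamma_k)-\dot w_0\bar\gamma_0,$$
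with $\dot D_k$ and $\dot w_k$ given by the product rule.

In each sum, a perturbation is contracted against an absolutely summable array. Indeed, $d,c,f,w,\gamma$ and $M$ have $\ell^1$ norm at most $C$, and $Q_k$ has $\ell^1$ norm at most $C|\gamma_k|$. Taking the formulas in order, each differential is therefore a bounded form, and (B.2) follows.

For a fixed model, substitute the formulas into one another. Each term is then one entry of $\hat{\mathbf x}-\mathbf x$ times a coefficient that converges as $N\to\infty$. Bound the cutoffs by one and the scalar factors by constants. The coefficients are then dominated by summable products of entries of the original $|d|$, $|c|$ and $|\gamma|$, which do not depend on $N$. Dominated convergence proves the last assertion. ∎

## Appendix C: Proofs of Theorems 2 and 3

### C.1 The Upper Bound

Put $\nu_k=(t-k)_+$ for $k\ge1$, so that $\|\nu\|_2\le t^{3/2}$, and let $e_N=t^{3/2}N^{-1/2}$. Since $\theta_t\le Ct$, and
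$$\hat\gamma_0(\hat\theta_t-\theta_t)=(t-\theta_t)(\hat\gamma_0-\lambda^2\gamma_0)+2\sum_{k\ge1}\nu_k(\hat\gamma_k-\lambda^2\gamma_k),\tag{C.1}$$
Lemma 3 shows that the first term on the right is a variable of $L^2$ norm at most $Ce_N$, plus $o_P(e_N)$. We show the same for the sum.

For $k\le L$, use (B.2). By Lemma 2 and $\|p\|_1\le C$, the first terms of (B.2) contribute at most $Ce_N$ in $L^2$. The terms $\gamma_k\zeta_k$ contribute at most $Ct\|\gamma\|_1N^{-1/2}$. The remainders contribute at most $\|\nu\|_2\|R'\|_2=o_P(e_N)$.

Lags $k>L$ occur only when $t>L$. With $\mathcal E=\sum_{k>L}\nu_k(\hat Q_k-Q_k)$, they contribute
$$\hat p'\mathcal E\hat p+\sum_{k>L}\nu_k(\hat p'Q_k\hat p-p'Q_kp)+\lambda^2\sum_{k>L}\nu_k\gamma_k(D_k-1).$$
By Lemma 2, $p'\mathcal Ep$ has $L^2$ norm at most $Ce_N$, and $\|\mathcal E\|_2=O_P(L_0e_N)$. Replacing $p$ by $\hat p$ thus costs $O_P(L_0^2N^{-1/2}e_N)=o_P(e_N)$. The second term is $O_P(tL_0N^{-1/2})=o_P(e_N)$. Since $|\gamma_k|\le C/k$ and $\sum_k|D_k-1|\le C$, the third is at most
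$$Ct/L\le C(t/L)^{3/2}\le Ce_N.$$

Finally, $\hat\gamma_0\ge C^{-1}$ with probability tending to one. Chebyshev's inequality proves Theorem 2(a). ∎

### C.2 The Lower Bound

We use the standard two-point bound (Tsybakov, 2009, Theorem 2.2). Suppose that two laws have Kullback–Leibler divergence at most one and parameters at distance at least $2\Delta$. Then under one of them, any estimator errs by at least $\Delta$ with probability at least $e^{-1}/4>1/12$.

Let $B_1,B_2$ be independent standard Brownian motions, and put $\epsilon=(t/N)^{1/2}$. Compare $X=B_1$ with
$$X(x)=B_1(x)+\frac{\sqrt\epsilon}t\sum_{j=0}^{t-1}B_2(x-j),\qquad\text{for which}\qquad\gamma_k=\mathbf 1\{k=0\}+\frac{\epsilon(t-|k|)_+}{t^2}.$$
With the identity filter and no noise, both models lie in $\mathcal P(K,r)$. Their values of $\theta_t$ differ by
$$\frac{\epsilon(2t-1)(t-1)}{3(t+\epsilon)}\ge\frac{\epsilon t}6.$$
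The data are functions of $s$ and $(v_0,\dots,v_N)$. The covariance of this vector is $\mathrm{Id}$ in the first model and some $\Sigma\ge\mathrm{Id}$ in the second. The divergence of the second law from the first is at most
$$\tfrac14\|\Sigma-\mathrm{Id}\|_2^2\le\frac{(N+1)\epsilon^2}{2t}\le1.$$
This proves Theorem 2(b). ∎

### C.3 Asymptotic Normality

By (C.1) and Lemma 3,
$$\sqrt N(\hat\theta_t-\theta_t)=\sqrt N\,g_N'(\hat{\mathbf x}-\mathbf x)+o_P(1),$$
where $g_N$ converges in $\ell^1$ to some $g$. Since $u_n=(v_n+v_{n-1})/2$, the linear term is an absolutely summable combination of centered averages of monomials (B.1) with $\xi,\xi'\in\{v,\eta\}$. When $A=\emptyset$, at least one factor is $v$. We make two approximations, each with arbitrarily small $L^2$ error for all large $N$.

First, keep a fixed finite combination of monomials. This is justified by the uniform variance bounds in the proof of Lemma 2.

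Second, represent $v$ as a linear filter of independent standard normals $Z_n$, with continuous transfer function $\sqrt S$. Approximate $\sqrt S$ uniformly by an even real trigonometric polynomial. The covariance of the discarded part of $v$ has arbitrarily small operator norm, so (F1) and (F2) bound its contribution.

What remains, apart from negligible end terms, is the normalized sum of a centered stationary sequence $U_n\in L^2$. Each $U_n$ depends only on $\eta$ and on $(Z_i,s_i)$ with $|i-n|\le m$, for a fixed $m$. The form of the monomials gives $E[U_n\mid\eta]=0$. Let $\mathcal F_n=\sigma(\eta;Z_i,s_i,\ i\le n)$ and
$$\Delta_n=\sum_{|j-n|\le m}\big\{E[U_j\mid\mathcal F_n]-E[U_j\mid\mathcal F_{n-1}]\big\}.$$
The partial sums of $U_n$ and $\Delta_n$ differ by $O(1)$ in $L^2$. The $\Delta_n$ are stationary, square-integrable martingale differences. They are ergodic, because the product of an ergodic sequence with an independent i.i.d. sequence is ergodic.

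The normalized partial sums of such differences converge to a multiple of Brownian motion (Billingsley, 1999, Theorem 18.3). This gives normal limits that are independent across disjoint blocks. Removing the approximations (ibid., Theorem 3.2) proves the stated convergence, with $\sigma_t^2=\lim N\operatorname{var}(g_N'\hat{\mathbf x})$.

It remains to show that $\sigma_t^2>0$. The centered monomials with $A=\emptyset$ and $\xi=\xi'=v$ are orthogonal to all the others. Up to negligible end terms, they form a linear combination of sample autocovariances of $v$, whose coefficients we now identify.

For fixed $h$, the map $\gamma\mapsto\mathbf x(\gamma)$ is linear. The identities of Step 2 in Lemma 3 hold for all symmetric summable sequences near $\gamma$. A finitely supported symmetric perturbation $\tilde\gamma$ does not affect the truncation term in (B.4) once $N$ is large. Differentiating in that direction and letting $N\to\infty$ gives
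$$g'\mathbf x(\tilde\gamma)=\frac1{\gamma_0}\Big\{\sum_{|k|<t}(t-|k|)\tilde\gamma_k-\theta_t\tilde\gamma_0\Big\}.$$
The linear combination in question is this expression, with the centered sample autocovariances in place of $\tilde\gamma$. Isserlis' formula gives its limiting variance, and so
$$\sigma_t^2\ge\frac1{\pi\gamma_0^2}\int_{-\pi}^\pi\Big\{\sum_{|k|<t}(t-|k|)\cos k\omega-\theta_t\Big\}^2S(\omega)^2\,d\omega.$$
For $t\ge2$ the trigonometric polynomial is nonconstant, and $S$ is continuous and nonzero. The integral is therefore positive. This proves Theorem 3. ∎

## Appendix D: Proof of Theorem 4

*Upper bound.* Since $\rho_N\to0$, the minimizing $q$ is at most $L$ for large $N$. Summation by parts gives
$$-2\sum_j\psi_jd_j=\sum_jh_j(\psi_{j+1}-\psi_j).$$
The differences of $\psi$ are bounded by one in absolute value, and equal one for $|j|<q$. The sum is therefore within $2r(q)$ of one.

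We have $\|\psi\|_2\le\|\psi\|_1=2q^2$. By Lemma 3, $-2\lambda\sum_j\psi_j\hat d_j-1$ is thus a variable of $L^2$ norm at most $C\rho_N$, plus $o_P(\rho_N)$. The same holds for $\hat\gamma_0/\lambda^2-V(1)$, because $\rho_N\ge N^{-1/2}$. Multiplying these expansions and applying Chebyshev's inequality proves the bound.

*Lower bound.* Let $q_*$ be the least $q\ge1$ with $r(3q)\le q^2/\sqrt N$. Then $\rho_N\le10q_*^2/\sqrt N$. If $q_*=1$, it suffices to compare error-free Brownian motions with $V(1)=1$ and $V(1)=1+N^{-1/2}$, as in Appendix C.2.

Otherwise let $q=q_*-1$, so that
$$r(3q)>q^2/\sqrt N\ge\rho_N/40.$$
The first inequality and $r\to0$ imply $q^2/\sqrt N\to0$. Put $\epsilon=c_1q^2/\sqrt N$, for a small absolute constant $c_1\le1$.

Let $\phi$ be the uniform probability sequence on $\{0,\dots,q-1\}$, and let $\mathbf 1_0$ be the identity filter. Let $X$ be a stationary Gaussian process with covariance $e^{-|t|}$, and let $Z$ be an independent sequence of i.i.d. standard normals. Both hypotheses have the noise $\varepsilon=q^{3/2}\phi*\phi*Z$, whose increments are $\mathcal N(0,2)$. Their filters and motions are
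$$(\mathbf 1_0,\ X)\qquad\text{and}\qquad\Big(\frac{\mathbf 1_0+\epsilon\,\phi*\phi*\phi}{1+\epsilon},\ (1+\epsilon)X\Big).$$
The second filter is supported on $[0,3q)$ and has mass at most $\epsilon\le r(3q)$ away from the origin. It therefore satisfies (A1). Conditions (A2)–(A4) hold for both hypotheses with an absolute constant, once $\epsilon\le\frac12$.

With $x_n=X(t_n)$, the two recordings are
$$x+q^{3/2}\phi*\phi*Z\qquad\text{and}\qquad x+q^{3/2}\phi*\phi*\big(Z+\epsilon q^{-3/2}\phi*x\big).$$
Given $X$ and the schedule, they differ only by a shift of the mean of $Z$. At most $N+2q$ coordinates of $Z$ are involved. Since $t_n\in[n,n+1]$, we have $E(\phi*x)_n^2\le C'/q$ for an absolute constant $C'$. By the data-processing inequality, the divergence is at most
$$\tfrac12C'\epsilon^2q^{-4}(N+2q)\le1$$
when $c_1$ is small. The values of $V(1)$ differ by at least $4(1-e^{-1})\epsilon$, and $\epsilon\ge c_1\rho_N/40$. The two-point bound completes the proof. ∎

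## Appendix E: Calculations for Viscoelastic Fluids

*Proof of Proposition 1.* By (4.1) and the inequality $xe^{-x}\le1-e^{-x}$, the function $|V''|$ is nonincreasing on $(0,\infty)$, and
$$\int_1^\infty|V''(t)|\,dt\le V(1),\qquad|V'''(t)|\le\frac{V(1)}{(t-1)^2}\quad(t>1).\tag{E.1}$$
The covariance of the increments of $X$ over two disjoint intervals is $\frac12\iint V''(y-x)\,dx\,dy$, integrated over those intervals. Thus (E.1) gives (A2) with $K$ a constant multiple of $V(1)$.

Formula (4.1) expresses $S$ as a mixture of the increment spectra of Brownian and Ornstein–Uhlenbeck processes. Each of these is positive on $(0,\pi]$. Since $H$ is continuous and $H(0)=1$, we have $\kappa>0$. Finally, take $r$ to be the tail sum of $|h|$. ∎

*Proof of Proposition 2(a).* Let $v^\tau$ be the late position minus the early position, and let $u^\tau$ be the increments of their mean. Then (3.1), (3.3) and (3.6) hold with the corresponding sequences $\gamma^\tau$, $b^\tau$ and $c^\tau=h*b^\tau$.

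Both $v_n^\tau$ and $u_n^\tau$ are averages of increments of $X$ over subintervals of $[n-1,n+1]$. By (E.1), $\gamma^\tau$ satisfies (A2) with a larger constant, and $\|b^\tau\|_1\le C$. Lemma 2 is therefore unchanged.

The endpoints of these subintervals differ from their ideal values by at most $\tau$. Since $V$ is increasing and subadditive, polarization gives
$$\|\gamma^\tau-\gamma\|_\infty+\|b^\tau-b\|_\infty\le CV(\tau).$$
It follows that the first expression in (B.3) changes by at most $CV(\tau)$, and so stays bounded below. It also follows that $\|\nabla c^\tau-f*\gamma^\tau\|_\infty\le CV(\tau)$.

The proof of Lemma 3 thus applies to $\gamma^\tau$, with an additional $O(V(\tau))$ in (B.4). Hence $\hat\gamma_k=\lambda^2\gamma_k+O(V(\tau))+O_P(N^{-1/2})$ for each fixed $k$. This proves the claim when $V(\tau)$ is small enough. ∎

*Proof of Proposition 2(b).* The drift adds $\mu$ to $u$ and $v$ in (3.1). Let $\bar\eta_j$ be the average of $\eta_{n+j}$. The monomial expansion of Lemma 2 gives, with errors $O(N^{-1/2})$ in $L^2$,
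$$\hat M(i,j)\approx M(i,j)+\mu d_i(\mu+\bar\eta_j)+\mu d_j(\mu+\bar\eta_i),\qquad\hat Q_k(i,j)\approx Q_k(i,j)+\mu^2(d_id_j+d_{i-k}d_{j+k}).$$
Similarly, $\hat m_i\approx\mu d_i$ and $\bar W_j\approx\mu+\bar\eta_j$, with errors $O(N^{-1/2})$ in $L^4$. To see this, note that the error terms without signs are Gaussian. For the others, condition on $(X,\eta)$ and use Bonami's inequality: a polynomial of degree at most two in fair signs has $L^4$ norm at most three times its $L^2$ norm (O'Donnell, 2014, Chapter 9).

After the stated subtractions, every entry of $\hat{\mathbf x}-\mathbf x$ therefore has second moment at most $C/N$. This is the only probabilistic input to Lemma 3, which gives the result for fixed $t$. ∎

## References

Berglund, A.J. (2010). "Statistics of camera-based single-particle tracking." *Physical Review E*, 82: 011917.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

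Elf, J., Li, G.W., and Xie, X.S. (2007). "Probing transcription factor dynamics at the single-molecule level in a living cell." *Science*, 316: 1191–1194.

Giraitis, L., Robinson, P.M., and Samarov, A. (1997). "Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence." *Journal of Time Series Analysis*, 18: 49–60.

Gloter, A. and Hoffmann, M. (2007). "Estimation of the Hurst parameter from discrete noisy data." *Annals of Statistics*, 35: 1947–1974.

Helson, H. (1983). *Harmonic Analysis*. Addison-Wesley.

Ibragimov, R. and Müller, U.K. (2010). "t-statistic based correlation and heterogeneity robust inference." *Journal of Business & Economic Statistics*, 28: 453–468.

Iouditsky, A., Moulines, E., and Soulier, P. (2001). "Adaptive estimation of the fractional differencing coefficient." *Bernoulli*, 7: 699–731.

Lin, T., Lee, J., Helgeson, M., Valentine, M.T., Luo, Y., and Gu, M. (2026). "Model-free estimation in scattering analysis of microscopy." arXiv:2605.29424.

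Ling, Y., Lysy, M., Seim, I., Newby, J.M., Hill, D.B., Cribb, J., and Forest, M.G. (2019). "Measurement error correction in particle tracking microrheology." arXiv:1911.06451.

Machicoane, N. et al. (2016). "Improvements on particle tracking velocimetry: model-free calibration and noiseless measurement of second order statistics of the velocity field." arXiv:1605.03803.

Mason, T.G. and Weitz, D.A. (1995). "Optical measurements of frequency-dependent linear viscoelastic moduli of complex fluids." *Physical Review Letters*, 74: 1250.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Raffel, M. et al. (2018). *Particle Image Velocimetry: A Practical Guide*, 3rd ed. Springer.

Relich, P.K., Olah, M.J., Cutler, P.J., and Lidke, K.A. (2016). "Estimation of the diffusion constant from intermittent trajectories with variable position uncertainties." *Physical Review E*, 93: 042401.

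Savin, T. and Doyle, P.S. (2005). "Static and dynamic errors in particle tracking microrheology." *Biophysical Journal*, 88: 623–638.

Serpedin, E. and Giannakis, G.B. (1998). "Blind channel identification and equalization with modulation-induced cyclostationarity." *IEEE Transactions on Signal Processing*, 46: 1930–1944.

Shapiro, H.S. and Silverman, R.A. (1960). "Alias-free sampling of random noise." *Journal of the Society for Industrial and Applied Mathematics*, 8: 225–248.

Soulier, P. (2009). "Best attainable rates of convergence for the estimation of the memory parameter." arXiv:0906.0180.

Szymanski, G. and Takabatake, T. (2023). "Asymptotic efficiency for fractional Brownian motion with general noise." arXiv:2311.18669.

Tong, L., Xu, G., and Kailath, T. (1994). "Blind identification and equalization based on second-order statistics: a time domain approach." *IEEE Transactions on Information Theory*, 40: 340–349.

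Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vestergaard, C.L., Blainey, P.C., and Flyvbjerg, H. (2014). "Optimal estimation of diffusion coefficients from single-particle trajectories." *Physical Review E*, 89: 022726.

Xu, G., Liu, H., Tong, L., and Kailath, T. (1995). "A least-squares approach to blind channel identification." *IEEE Transactions on Signal Processing*, 43: 2982–2993.
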